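\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\ut}{\mathcal{T}}
\newcommand{\bt}{\mathcal{B}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Sh}{\mathsf{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mL}{\mathsf{L}}
\newcommand{\mR}{\mathsf{R}}
\newcommand{\lf}{\operatorname{lf}}
\newcommand{\fcns}{\operatorname{fcns}}

\title{Empirical Tree Entropies and the String Entropy of the Light-First Traversal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tree Entropies and the Light-First Traversal}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Several notions of $k^{th}$-order empirical entropy are in use for labeled trees, and none of them is always the smallest. We compare them with the ordinary string entropy of a traversal. Traverse the binary encoding of a tree with $n$ nodes and $\sigma\ge2$ labels depth first, always entering the smaller subtree first. We show that the $K^{th}$-order entropy of the resulting string ($K\ge5$) exceeds the label-shape entropy, and each of the three known combinations of label and degree entropy, by at most $\bigO(n(k\log\sigma+\log K)/K)$. Preorder and the XML text of the tree can instead lose a factor of two. For $1\le k\le K$ and $\sigma\ge25k^2$, no traversal that depends only on the tree shape avoids the term $nk\log(\sigma)/K$. For a fixed alphabet, the entropy rate of the traversal is exactly the rate achievable by finite-state tree sources.
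\end{abstract}

\section{Introduction}

The output length of many string compressors is bounded, up to low-order terms, by the $K^{th}$-order empirical entropy of the input $w$. We write $S_K(w)$ for this quantity; all entropies in this paper are unnormalized.

For node-labeled ordered trees there are several competing measures. Ferragina et al.~\cite{FLMM09} defined the label entropy $H^\ell_k$, and Jansson et al.~\cite{JSS12} the degree entropy $H^{\deg}$. Ga\'nczorz~\cite{Gan20} added the conditional versions $H_k^{\ell,\deg}$ and $H_k^{\deg,\ell}$. Hucke, Lohrey and Seelbach Benkner~\cite{HLS19} defined the label-shape entropy $H_k$. In~\cite{HLS20} they compared the four resulting bounds on the encoding length of a tree. Three of these form a chain,
\begin{equation}\label{eq-chain}
G_k(t):=H^\ell_k(t)+H_k^{\ell,\deg}(t)\le H^{\deg}(t)+H_k^{\deg,\ell}(t)\le H^{\deg}(t)+H_k^\ell(t),
\end{equation}
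whereas each of $G_k(t)$ and $H_k(t)$ can be exponentially smaller than the other.

One competitor is missing from this comparison: one can write the tree down as a string and take the entropy of that string. We therefore ask the following question. \emph{Is there a single traversal, independent of the labels and of $k$, whose string entropy is essentially at most each of the tree entropies?} One might expect a negative answer, since tree entropies predict a node from its ancestors, and a traversal separates many nodes from their ancestors. Indeed, preorder and the XML text can lose a factor of two for every fixed $K$ (Lemma~\ref{lem-preorder}).

Nevertheless, the answer is positive. Let $\lf(t)$ be the \emph{light-first traversal} of the first-child next-sibling encoding of $t$. At each node it visits the smaller subtree first and records which one this was. For a tree $t$ with $n$ nodes and $\sigma\ge2$ labels, all $k\ge0$ and all $K\ge5$, we prove (Theorem~\ref{thm-entropies})
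\begin{align}
S_K(\lf(t))&\le H_k(t)+\bigO\big(n(k\log\sigma+1)/K\big),\label{eq-main1}\\
S_K(\lf(t))&\le G_k(t)+\bigO\big(n(k\log\sigma+\log K)/K\big).\label{eq-main2}
\end{align}
Thus the only price is a context length $K$ that is large compared to $k$. It follows that standard string compressors, run unchanged on $\lf(t)$, achieve all four bounds at once up to $o(n\log\sigma)$ bits, provided that $k+1\in o(\log_\sigma n)$ (Corollary~\ref{cor-compress}). In the other direction, $S_5(\lf(t))$ can be exponentially smaller than all four bounds (Lemma~\ref{lem-strict}).

Both inequalities come from a more general one. Let $F_s(t)$ be the cost in bits of the best derivation of the binary encoding of $t$ by any probabilistic tree automaton with $s$ states. Theorem~\ref{thm-main} gives
\[
S_K(\lf(t))\le F_s(t)+\bigO\big(n\log(2s)/K\big).
\]
A converse (Theorem~\ref{thm-converse}) has two consequences. First, $\lf(t)$ is at least as good as every other depth-first serialization, again up to an error term. Second, for a fixed alphabet the entropy rate of $\lf(t)$ equals the finite-state entropy rate of $t$.

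Finally, we consider the error terms. For $1\le k\le K$ and $\sigma\ge25k^2$, the term $nk\log(\sigma)/K$ in \eqref{eq-main2} is necessary for \emph{every} linearization that arranges the labels according to the tree shape, depth first or not. The same holds for \eqref{eq-main1} if also $k\ge4\lceil\log(10K)\rceil$ (Theorem~\ref{thm-lower}). The term $n\log(K)/K$ in \eqref{eq-main2} is necessary for $\lf$ (Lemma~\ref{lem-logK}).

Let us briefly discuss earlier work. The model for our result is the theorem of Lempel and Ziv~\cite{LZ86} that a Peano--Hilbert scan reduces finite-state compression of pictures to that of strings~\cite{ZL78}. For trees, the XBW transform~\cite{FLMM09} sorts the labels by their ancestors' labels. Combined with compression boosting it achieves $H_k^\ell$, with the shape stored separately. Ganardi et al.~\cite{GHLN18} compare string grammars for the preorder traversal with tree grammars, in terms of grammar size. Farzaneh et al.~\cite{FBC23} apply dictionary compressors to traversals of trees from particular random models. The hypersuccinct trees of Munro et al.~\cite{MNSW21} achieve several entropy bounds at once for unlabeled trees, using a dedicated tree code. The light-first order itself is well known; we take the name from~\cite{BBB24}. We are not aware of an earlier bound on the string entropy of a traversal in terms of the higher-order tree entropies. We do not improve the low-order terms of the dedicated encodings in~\cite{Gan20,HLS19,MNSW21}, and we do not consider queries.

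\section{Preliminaries}

Logarithms are to base two, and $[m]=\{1,\dots,m\}$. We write $\Sh$ for the Shannon entropy of random variables and use its standard properties~\cite{CT06}. For maps $f,g$ on a finite set $V$ let
\[
H_V(f\mid g)=|V|\cdot\Sh(f(v)\mid g(v)),\qquad v\text{ uniformly distributed in }V.
\]
This is $0$ if $V$ is empty, and we omit $g$ if it is constant. The following facts are standard consequences of the log-sum inequality.

\begin{lemma}\label{lem-basic}
\begin{enumerate}[(i)]
\item If $P(\cdot\mid y)$ is a probability distribution for every $y$, then $H_V(f\mid g)\le-\sum_{v\in V}\log P(f(v)\mid g(v))$. Equality holds if $P$ is given by the relative frequencies.
\item If $V_1,V_2\subseteq V$ are disjoint, then $H_V(f\mid g)\ge H_{V_1}(f\mid g)+H_{V_2}(f\mid g)$.
\end{enumerate}
\end{lemma}

\subsection{Unranked trees}

Let $\Sigma$ be an alphabet of size $\sigma\ge2$ with a distinguished symbol $\Box$. Unlabeled trees are included as trees that use only the label $\Box$. By $\ut(\Sigma)$ we denote the set of finite rooted ordered trees with node labels from $\Sigma$. We write trees as terms $a(t_1\cdots t_d)$. A tree $t$ has node set $V(t)$ and size $|t|=|V(t)|$. A node $v$ has label $\ell(v)$ and $\deg(v)$ children. Its \emph{$k$-label-history} $h^\ell_k(v)\in\Sigma^k$ lists the labels of its $k$ nearest proper ancestors from top to bottom, padded on the left with $\Box$.

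\subsection{Binary trees}

In a binary tree every node has zero or two children. We write $\bt(\Sigma)$ for the set of these trees and use the letter $u$ for them. The \emph{$k$-history} $h_k(v)\in(\Sigma\{0,1\})^k$ records, for each of the last $k$ edges on the path from the root to $v$, the label of its upper end and its direction ($0$ for left, $1$ for right). It is padded on the left with copies of $\Box0$.

The \emph{first-child next-sibling encoding} maps the empty forest to the leaf $\Box$, and a forest $a(f)\,f'$ to $a(\fcns(f),\fcns(f'))$. For $t\in\ut(\Sigma)$, the binary tree $\fcns(t)$ has $2|t|+1$ nodes. Its inner nodes are the nodes of $t$, and we call its leaves \emph{dummy nodes}.

\subsection{The light-first traversal}

For $u\in\bt(\Sigma)$ we define a word $\lf(u)$ over the $3\sigma$ symbols $a_\circ,a_\mL,a_\mR$ ($a\in\Sigma$) by $\lf(a)=a_\circ$ and
\[
\lf(a(u_0,u_1))=\begin{cases}a_\mL\,\lf(u_0)\,\lf(u_1)&\text{if }|u_0|\le|u_1|,\\ a_\mR\,\lf(u_1)\,\lf(u_0)&\text{otherwise.}\end{cases}
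\]
For example, $\lf(a(b(c,d),e))=a_\mR e_\circ b_\mL c_\circ d_\circ$. The positions of $\lf(u)$ correspond to the nodes of $u$. Both $\lf$ and its inverse are computable in linear time. For an unranked tree $t$ we set $\lf(t)=\lf(\fcns(t))$.

\section{Empirical entropy for strings and trees}

\subsection{String entropy}

For a word $w=w_1\cdots w_N$ let
\[
S_K(w)=H_{\{i\,:\,K<i\le N\}}(w_i\mid w_{i-K}\cdots w_{i-1}).
\]
By Lemma~\ref{lem-basic}(ii), and since conditioning reduces entropy, $S_K(w)$ is non-increasing in $K$.

\subsection{Label, degree and label-shape entropy}

For $t\in\ut(\Sigma)$ and $V=V(t)$, the measures from~\cite{FLMM09,Gan20,JSS12}, with the padding convention of~\cite{HLS20}, are
\begin{align*}
H_k^\ell(t)&=H_V(\ell\mid h_k^\ell),&H_k^{\ell,\deg}(t)&=H_V(\deg\mid h_k^\ell,\ell),\\
H^{\deg}(t)&=H_V(\deg),&H_k^{\deg,\ell}(t)&=H_V(\ell\mid h_k^\ell,\deg).
\end{align*}
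By the chain rule, $G_k(t)=H_V(\ell,\deg\mid h^\ell_k)$. The label-shape entropy~\cite{HLS19} of a binary tree is $H_k(u)=H_{V(u)}(\ell,\deg\mid h_k)$. For an unranked tree one sets $H_k(t)=H_k(\fcns(t))$.

\subsection{Finite-state entropy}

Let $t$ be any labeled ordered tree, and let $q$ map its nodes to \emph{states}. The \emph{rule} of a node $v$ with children $v_1,\dots,v_d$ is $\rho(v)=(q(v),\ell(v),q(v_1)\cdots q(v_d))$. We put
\[
H(t,q)=H_{V(t)}(\rho\mid q).
\]
The \emph{$s$-state entropy} of a binary tree $u$ is
\[
F_s(u)=\min\{H(u,q)\mid q\colon V(u)\to[s]\},
\]
and $F_s(t)=F_s(\fcns(t))$ for an unranked tree $t$. By Lemma~\ref{lem-basic}(i), $2^{-F_s(u)}$ is the largest probability that an $s$-state probabilistic top-down tree automaton can give to a single run producing $u$. The automaton need not be deterministic.

The next lemma extends Lemma~\ref{lem-basic}(i) to weights that are normalized only globally. Its proof is the renormalization of weighted grammars, see~\cite{Chi99}. A \emph{derivation over $(t,q)$} is a finite labeled tree with a state map, all of whose rules occur in $(t,q)$. Given weights $\omega$ for the rules, the weight of a derivation is the product of the weights of the rules at its nodes.

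\begin{lemma}\label{lem-renorm}
Let $\omega$ assign positive weights to the rules of $(t,q)$, and let $p_0$ be the state of the root of $t$. If the derivations over $(t,q)$ with root state $p_0$ have total weight at most $Z<\infty$, then $H(t,q)\le\log(Z/\omega(t,q))$.
\end{lemma}

\begin{proof}
For a state $p=q(v)$ let $Z_p$ be the total weight of the derivations with root state $p$. The subtree at $v$ shows that $Z_p>0$. Replacing this subtree by an arbitrary derivation with root state $p$ is an injection into the derivations with root state $p_0$, and it multiplies weights by a positive constant. Hence $Z_p<\infty$.

Splitting derivations at the root shows that the numbers
\[
P(\rho\mid p)=\omega(\rho)\,Z_{p_1}\cdots Z_{p_d}/Z_p,\qquad\rho=(p,a,p_1\cdots p_d),
\]
sum to one for each $p$. In the product of these numbers over all nodes of $t$, the factor $Z_{q(v)}$ cancels for every $v$ other than the root. So the product equals $\omega(t,q)/Z_{p_0}$, and Lemma~\ref{lem-basic}(i) gives the claim.
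\qed\end{proof}

\section{Comparison of string entropy and tree entropies}

\subsection{Finite-state entropy}

\begin{theorem}\label{thm-main}
For every binary tree $u$ and all integers $s\ge1$ and $K\ge5$,
\[
S_K(\lf(u))\le F_s(u)+\frac{|u|}{\lfloor K/5\rfloor}\,(1+2\log s).
\]
\end{theorem}

The proof cuts $\lf(u)$ into short factors that are connected pieces of $u$ (Lemma~\ref{lem-atoms}). A finite-state model of the tree yields a finite-state model of the sequence of pieces (Lemma~\ref{lem-sequence}). We then remove the states and return from pieces to single symbols (Lemma~\ref{lem-recode}). Encodings based on small pieces usually spend $\bigO(\log K)$ extra bits on each piece of size $K$, as in~\cite{Gan20}. Lemmas~\ref{lem-sequence} and~\ref{lem-recode} avoid this cost.

Let $N=|u|$ and $B=\lfloor K/5\rfloor$. We may assume $N>B$, since otherwise $S_K(\lf(u))=0$. Call a node \emph{big} if its subtree has more than $B$ nodes, and \emph{small} otherwise. The big nodes are inner nodes of $u$ and form a tree, the \emph{skeleton}. The \emph{atom} of a big node $v$ consists of $v$ and the subtrees of its small children. Let $\alpha(v)$ be the subsequence of $\lf(u)$ formed by the nodes of this atom, so that $|\alpha(v)|\le2B+1$. Let $v_1,\dots,v_M$ be the big nodes in the order of $\lf(u)$, and put $v_{M+1}=v_1$.

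\begin{lemma}\label{lem-atoms}
\begin{enumerate}[(i)]
\item $\lf(u)=\alpha(v_1)\cdots\alpha(v_M)$. If $v_i$ has a big child, then $v_{i+1}$ is a child of $v_i$.
\item At most $N/B$ big nodes have no big child, and at most $N/B$ have two.
\item Read $\lf(u)$ cyclically. The $2B+1$ symbols starting at a node $v$ determine whether $v$ is big and, if so, the word $\alpha(v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A small child is always visited before a big sibling. Hence the traversal of the subtree of a big node $v$ consists of $\alpha(v)$ followed by the traversals of the subtrees of its big children. Statement (i) follows by induction.

The leaves of the skeleton have disjoint subtrees of size greater than $B$. The skeleton has fewer nodes with two children than leaves. This gives (ii).

For (iii), call a word \emph{complete} if it is generated by the grammar $T\to a_\circ\mid a_\mL TT\mid a_\mR TT$ ($a\in\Sigma$). No complete word is a proper prefix of another. So the only complete word starting at a node is the traversal of its subtree. The $B$ symbols starting at a node therefore reveal whether it is small and, if so, where its subtree ends. Apply this test to $v$. If $v$ is big, apply it to the next position, which holds the child visited first. If that child is small, apply it also to the position after its subtree. This determines $\alpha(v)$ from at most $2B+1$ symbols.
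\qed\end{proof}

\begin{lemma}\label{lem-sequence}
For every $q\colon V(u)\to[s]$, with $i$ ranging over $[M]$,
\[
H_{[M]}\big(\alpha(v_i),q(v_{i+1})\mid q(v_i)\big)\le H(u,q)+\frac NB(1+\log s).
\]
\end{lemma}

\begin{proof}
Let $u'$ be the skeleton, with children in their left-to-right order. Label each node $v$ of $u'$ with its atom, viewed as a binary tree that carries the labels and states of its nodes and has a hole in place of each big child of $v$. The map $q$ restricts to $u'$. Write $\rho$ and $\rho'$ for the rules of $(u,q)$ and $(u',q)$, respectively. We first show that
\begin{equation}\label{eq-skeleton}
H(u',q)\le H(u,q).
\end{equation}
Give each rule of $(u,q)$ as weight its relative frequency among the nodes with its state. Then $(u,q)$ has weight $2^{-H(u,q)}$. The derivations over $(u,q)$ with a given root state have total weight at most one, since they are distinct outcomes of a branching process. The rule $\rho'(v)$ determines $\rho(x)$ for all nodes $x$ in the atom of $v$. Give $\rho'(v)$ the product of the weights of these rules. Then $(u',q)$ has weight $2^{-H(u,q)}$ as well.

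Plugging together the atoms of a derivation over $(u',q)$ yields a derivation over $(u,q)$ with the same weight and root state. We claim that this map is injective. An atom without holes has more than $B$ nodes, and the subtree of every atom root contains such an atom. So all atom roots are big in the resulting tree. All other nodes lie in hole-free subtrees of size at most $B$ and are small. Hence the decomposition into atoms can be recovered, which proves the claim. Lemma~\ref{lem-renorm} with $Z=1$ now gives \eqref{eq-skeleton}.

It remains to compare the pair $(\alpha(v_i),q(v_{i+1}))$ with $\rho'(v_i)$, using Lemma~\ref{lem-atoms}(i).
\begin{itemize}
\item If $v_i$ has exactly one big child, then $\rho'(v_i)$ determines the pair.
\item If $v_i$ has two big children, then $\rho'(v_i)$ leaves at most two possibilities, according to which child is visited first.
\item If $v_i$ has no big child, then $\rho'(v_i)$ determines $\alpha(v_i)$ and leaves at most $s$ possibilities.
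\end{itemize}
By Lemma~\ref{lem-atoms}(ii), $H_{[M]}(\alpha(v_i),q(v_{i+1})\mid\rho'(v_i))\le(N/B)(1+\log s)$. The lemma follows from the chain rule and \eqref{eq-skeleton}.
\qed\end{proof}

For a stationary process $X=(X_j)_{j\in\mathbb Z}$ with finitely many values, write $X_i^j=(X_i,\dots,X_j)$ and $\Sh_m(X)=\Sh(X_m\mid X_0^{m-1})$. This quantity is non-increasing in $m$. By stationarity it also equals $\Sh(X_0\mid X_1^m)$.

\begin{lemma}\label{lem-recode}
Let $X$ and $Y$ be jointly stationary, and let $m\ge L\ge1$. If $Y_j$ is a function of $X_j^{j+L}$ and $X_j$ is a function of $Y_{j-L}^j$, then $\Sh_{m+L}(X)\le\Sh_m(Y)$.
\end{lemma}

\begin{proof}
The pair $(Y_0^{m-1},X_m^{m+L-1})$ is a function of $X_0^{m+L-1}$. Hence
\begin{align*}
\Sh_{m+L}(X)&\le\Sh(X_{m+L}\mid Y_0^{m-1},X_m^{m+L-1})\\
&=\Sh(Y_0^{m-1},X_m^{m+L})-\Sh(Y_0^{m-1},X_m^{m+L-1})\\
&\le\Sh(Y_0^m,X_{m+1}^{m+L})-\Sh(Y_1^m,X_{m+1}^{m+L})\\
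&=\Sh(Y_0\mid Y_1^m,X_{m+1}^{m+L})\le\Sh_m(Y).
\end{align*}
In the third line we used that $X_m$ is a function of $Y_0^m$ for the first term, and stationarity for the second.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm-main}]
Choose $q\colon V(u)\to[s]$ with $H(u,q)=F_s(u)$. Read $\lf(u)$ cyclically and let $I$ be a uniformly random position. We define three jointly stationary processes:
\begin{itemize}
\item $X_j$ is the symbol at position $I+j$.
\item $Y_j=\alpha(v)$ if position $I+j$ holds a big node $v$, and $Y_j=\bot$ otherwise.
\item $Q_j=(q(v),D_j)$, where $D_j\ge0$ is minimal such that position $I+j+D_j$ holds a big node, and $v$ is that node.
\end{itemize}
If $D_0>0$, then $Q_0$ determines $Y_0$ and $Q_1$. If position $I$ holds $v_i$, then $Q_0=(q(v_i),0)$, $Y_0=\alpha(v_i)$ and $Q_1=(q(v_{i+1}),|\alpha(v_i)|-1)$. So Lemma~\ref{lem-sequence} states that
\begin{equation}\label{eq-step}
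N\cdot\Sh(Y_0,Q_1\mid Q_0)\le F_s(u)+\frac NB(1+\log s).
\end{equation}

Next we remove the states, as in the classical comparison of Markov models with finite-state models for strings~\cite{FMG92}. The variables $Y_{-2B}^{-1}$ determine $D_0$. Indeed, if one of the atoms they list covers position $I$, then $D_0$ is its remaining length, and otherwise $D_0=0$. Hence $\Sh(Q_0\mid Y_{-2B}^{-1})\le\log s$, and
\begin{align}
B\cdot\Sh_{3B}(Y)&\le\sum_{j=0}^{B-1}\Sh(Y_j\mid Y_{-2B}^{j-1})=\Sh(Y_0^{B-1}\mid Y_{-2B}^{-1})\nonumber\\
&\le\Sh(Q_0\mid Y_{-2B}^{-1})+\sum_{j=0}^{B-1}\Sh(Y_j,Q_{j+1}\mid Q_j)\nonumber\\
&\le\log s+B\cdot\Sh(Y_0,Q_1\mid Q_0).\label{eq-states}
\end{align}

By Lemma~\ref{lem-atoms}(iii), $Y_j$ is a function of $X_j^{j+2B}$. By Lemma~\ref{lem-atoms}(i), $X_j$ is a function of $Y_{j-2B}^j$. Lemma~\ref{lem-basic}(ii) and Lemma~\ref{lem-recode}, with $L=2B$ and $m=3B$, give
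\[
S_K(\lf(u))\le S_{5B}(\lf(u))\le N\cdot\Sh_{5B}(X)\le N\cdot\Sh_{3B}(Y).
\]
Together with \eqref{eq-step} and \eqref{eq-states}, this is the claimed bound.
\qed\end{proof}

\subsection{Label, degree and label-shape entropy}

\begin{theorem}\label{thm-entropies}
Let $t\in\ut(\Sigma)$ have size $n$, and let $k\ge0$ and $K\ge5$. Then, with absolute constants,
\begin{enumerate}[(i)]
\item $S_K(\lf(t))\le H_k(t)+\bigO(n(k\log\sigma+1)/K)$, and
\item $S_K(\lf(t))\le G_k(t)+\bigO(n(k\log\sigma+\log K)/K)$.
\end{enumerate}
Statement (i) also holds for a binary tree when $\lf$ and $H_k$ are applied to it directly. By \eqref{eq-chain}, statement (ii) also holds with $H^{\deg}+H_k^{\deg,\ell}$ or $H^{\deg}+H_k^\ell$ in place of $G_k$.
\end{theorem}

\begin{proof}
For (i), let $u$ be a binary tree and take $q=h_k$, which uses at most $(2\sigma)^k$ states. The state, label and degree of a node determine the states of its children. So $H(u,q)=H_k(u)$, and Theorem~\ref{thm-main} applies. For unranked $t$ take $u=\fcns(t)$.

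For (ii), let $r(v)$ be the number of right siblings of $v\in V(t)$. In $\fcns(t)$ we give all dummy nodes a special state, and we give $v\in V(t)$ the state
\[
q(v)=(h_k^\ell(v),\min\{r(v),K\}).
\]
This uses at most $\sigma^k(K+1)+1$ states. The dummy nodes all have the same rule and contribute nothing to $H(\fcns(t),q)$.

Let $\beta(v)=1$ if $r(v)=K$, and $\beta(v)=0$ otherwise. The state of the left child of $v$ is determined by $q(v)$, $\ell(v)$ and the degree of $v$ in $t$. The state of the right child is determined by $q(v)$ and $\beta(v)$. Therefore
\[
H(\fcns(t),q)\le H_{V(t)}(\ell,\deg,\beta\mid q)\le G_k(t)+H_{V(t)}(\beta).
\]
At most $n/(K+1)$ nodes have $\beta(v)=1$. Lemma~\ref{lem-basic}(i) with $P(1)=1/(K+1)$ yields
\[
H_{V(t)}(\beta)\le\frac{n\log(K+1)}{K+1}+n\log\Big(1+\frac1K\Big)\le\bigO\Big(\frac{n\log K}K\Big).
\]
Now apply Theorem~\ref{thm-main}.
\qed\end{proof}

Call a string compressor \emph{entropy-bounded} if, for every $K\in o(\log_\gamma N)$, it encodes each word $w$ of length $N$ over $\gamma$ symbols in $S_K(w)+o(N\log\gamma)$ bits. Ochoa and Navarro~\cite{ON19} prove this for all compressors that produce irreducible grammars, with the grammar encoding of Kieffer and Yang. Ga\'nczorz~\cite[Theorem~10]{Gan18} proves it for Re-Pair, stopped when the working string first becomes shorter than $16N/\log_\gamma N$.

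\begin{corollary}\label{cor-compress}
Let $k+1\in o(\log_\sigma n)$. For $t\in\ut(\Sigma)$ of size $n$, every entropy-bounded string compressor encodes $\lf(t)$, and hence $t$, in at most
\[
\min\{H_k(t),G_k(t)\}+o(n\log\sigma)\quad\text{bits.}
\]
\end{corollary}

\begin{proof}
Take $K=\lceil\sqrt{(k+1)\log_\sigma n}\,\rceil$ in Theorem~\ref{thm-entropies}. Then $K\in o(\log_{3\sigma}(2n+1))$ and $(k+1)/K\to0$. In particular $K\to\infty$, so both error terms are in $o(n\log\sigma)$.
\qed\end{proof}

\subsection{Other depth-first serializations}

A \emph{depth-first scheme} is a context-free grammar with a single nonterminal $T$ and a terminal alphabet $\Delta$ of size $\delta\ge2$. It has two kinds of tagged productions, where $x,y,z\in\Delta^*$:
\begin{itemize}
\item $T\to x$, tagged with a label from $\Sigma$;
\item $T\to xTyTz$, tagged with a label from $\Sigma$ and with the information which of the two occurrences of $T$ stands for the left subtree.
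\end{itemize}
We require that different tagged parse trees yield different words. A generated word then determines a binary tree $u$, and we call the word a \emph{serialization} of $u$.

Preorder, postorder and $\lf$ are of this kind. For an unranked tree $t$, the scheme $T\to\varepsilon\mid aT\bar aT$ ($a\in\Sigma$) serializes $\fcns(t)$ as the \emph{XML text} of $t$, with opening tags $a$ and closing tags $\bar a$. The scheme $T\to\varepsilon\mid TaT\bar a$, with the right subtree written first, gives the XML text of the mirror image of $t$.

The following converse of Theorem~\ref{thm-main} uses the product of a grammar with a finite automaton~\cite{BPS61}.

\begin{theorem}\label{thm-converse}
Let $w\ne\varepsilon$ be a serialization of $u\in\bt(\Sigma)$ under a depth-first scheme with $\delta$ terminals. Let $k\ge0$ and $s=(\delta+1)^{2k}$. Then
\[
F_s(u)\le S_k(w)+k\log\delta+\log(|w|+1)+2.
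\]
\end{theorem}

\begin{proof}
Let $\#\notin\Delta$. The \emph{context} after a prefix $x$ of a word is the suffix of length $k$ of $\#^kx$. If a context $c\in\Delta^k$ is followed by a symbol somewhere in $w$, let $P(\cdot\mid c)$ be given by the relative frequencies in $w$. For all other contexts let it be uniform on $\Delta$. For a word $w'$, let $P(w')$ be the product of the probabilities of its symbols given their contexts. Then $P$ sums to one on each $\Delta^m$, and $-\log P(w)\le S_k(w)+k\log\delta$.

Let $\tilde u$ be the tree $u$ with each node labeled by the tagged production used for it. Each node $v$ generates a factor of $w$. Let $q(v)$ be the pair of the contexts at the beginning and at the end of this factor. There are at most $s$ states. Since a production determines its label, $F_s(u)\le H(u,q)\le H(\tilde u,q)$.

A rule of $(\tilde u,q)$ determines the context of every terminal in its production. Indeed, $x$ starts in the initial context of the node, while $y$ and $z$ start in the final contexts of the children written first and second. Put $\theta=|w|/(|w|+1)$. Give the rule the weight $\prod\theta P(a\mid c)$, where the product runs over these terminals $a$ with their contexts $c$.

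Consider a derivation over $(\tilde u,q)$ with the same root state as $\tilde u$. It is a parse tree of some word $w'$. Read the contexts stored in its states in the order of the depth-first traversal. The first one is $\#^k$. Each later one arises from its predecessor by appending the terminals in between and keeping the last $k$ symbols, because this holds within every rule. So the stored contexts are the true contexts in $w'$. Hence the derivation is determined by $w'$ and has weight $\theta^{|w'|}P(w')$.

The total weight is thus at most $\sum_{m\ge0}\theta^m=|w|+1$. As $\theta^{|w|}\ge1/4$, Lemma~\ref{lem-renorm} gives the claim.
\qed\end{proof}

\begin{corollary}\label{cor-serial}
For $u$, $w$, $\delta$ and $k$ as in Theorem~\ref{thm-converse} and all $K\ge5$,
\[
S_K(\lf(u))\le S_k(w)+\bigO\big(|u|(k\log\delta+1)/K+\log|w|\big).
\]
\end{corollary}

\begin{proof}
If $K\ge|u|$, the left-hand side is zero. Otherwise combine Theorems~\ref{thm-main} and~\ref{thm-converse} and use $|u|/K\ge1$.
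\qed\end{proof}

We also obtain a tree version of the characterization of finite-state compressibility by Ziv and Lempel~\cite{ZL78}.

\begin{corollary}\label{cor-rate}
Let $\Sigma$ be fixed, and let $t_1,t_2,\ldots\in\ut(\Sigma)$ satisfy $|t_i|\to\infty$. Then
\[
\lim_{K\to\infty}\limsup_{i\to\infty}\frac{S_K(\lf(t_i))}{|t_i|}=\lim_{s\to\infty}\limsup_{i\to\infty}\frac{F_s(t_i)}{|t_i|}.
\]
\end{corollary}

\begin{proof}
Both limits exist by monotonicity. Theorem~\ref{thm-main} with fixed $s$ and $K\to\infty$ gives ``$\le$''. Theorem~\ref{thm-converse} with $w=\lf(t_i)$ and fixed $k$ gives ``$\ge$''.
\qed\end{proof}

\section{Separations and lower bounds}

\subsection{Separating examples}

We first show that Theorem~\ref{thm-entropies} fails for the usual serializations. The preorder word of a binary tree lists the pairs $(\ell(v),\deg(v))$. Comb trees like those below were used in~\cite{GHLN18} to separate string grammars from tree grammars.

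\begin{lemma}\label{lem-preorder}
Fix $\Sigma$ and let $m$ range over the powers of $\sigma$. There are binary trees $u_m$ and unranked trees $t_m$ of size $\Theta(m)$ such that
\begin{enumerate}[(i)]
\item $H_1(u_m)$ and $G_0(t_m)$ are at most $m\log\sigma+\bigO(\log m)$, and
\item for every fixed $K$, the preorder word of $u_m$ and the XML text of $t_m$ both have $K^{th}$-order entropy at least $(2-o(1))\,m\log\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x=a_1\cdots a_m$ be a de Bruijn word over $\Sigma$, and put
\[
u_m=a_1(a_2(\cdots a_m(\Box,a_m)\cdots,a_2),a_1),\qquad t_m=a_1(a_2(\cdots a_m\cdots)).
\]
In $u_m$, a node with $1$-history $a1$ is a leaf labeled $a$. For the other $m+1$ nodes, use Lemma~\ref{lem-basic}(i) with a uniform label and probability $1/(m+1)$ for a leaf. The same distribution works for $t_m$. This shows (i).

Every word of length $K+1$ occurs $m/\sigma^{K+1}-\bigO(K)$ times in $x$ and in its reversal. So both have $K^{th}$-order entropy $(1-o(1))\,m\log\sigma$. Each of the two serializations contains renamed copies of $x$ and of its reversal as disjoint factors. Now (ii) follows from Lemma~\ref{lem-basic}(ii).
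\qed\end{proof}

The next family combines two examples from~\cite{HLS20}. It shows that the inequalities of Theorem~\ref{thm-entropies} cannot be reversed.

\begin{lemma}\label{lem-strict}
There are trees $t_m$ ($m\ge2$) of size $5m+3$ over six labels such that $S_5(\lf(t_m))\le\bigO(\log m)$, whereas $G_k(t_m)\ge2m$ and $H_k(t_m)\ge m-1$ for all $0\le k\le m$.
\end{lemma}

\begin{proof}
Let $t_m=a\big(b((d\,f)^m)\;c((d(e)\,f)^m)\big)$ and $\Box=a$. The $2m$ children of $b$ have the same $k$-label-history and carry two labels equally often. So $G_k(t_m)\ge2m$ by Lemma~\ref{lem-basic}(ii).

Now consider the $d$-nodes with at least $k$ left siblings. There are equally many below $b$ and below $c$, at least $\lfloor m/2\rfloor$ in each case. Their left children in $\fcns(t_m)$ all have the same $k$-history. Half of these are labeled $\Box$ and half are labeled $e$. So $H_k(t_m)\ge m-1$.

Apart from $\bigO(1)$ symbols, $\lf(t_m)$ consists of the two factors
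\[
(d_\mL\Box_\circ f_\mL\Box_\circ)^m\quad\text{and}\quad(d_\mL e_\mL\Box_\circ\Box_\circ f_\mL\Box_\circ)^m.
\]
The ten words of length five that start at the different offsets of the two periods are pairwise distinct. So at all but $\bigO(1)$ positions, the symbol is a fixed function of the five preceding ones. Lemma~\ref{lem-basic}(i), with probability $1-1/m$ for the predicted symbol and the rest spread evenly, gives $S_5(\lf(t_m))\le\bigO(\log m)$.
\qed\end{proof}

\subsection{The error terms}

\begin{lemma}\label{lem-logK}
For every $K\ge5$ there are arbitrarily large trees $t$ over four labels with $G_k(t)=0$ for all $k\ge1$ and $S_K(\lf(t))\ge|t|\log(K)/(3K)$.
\end{lemma}

\begin{proof}
Let $t=a((b(c^{2K}))^g)$ with $\Box\notin\{a,b,c\}$. Then $|t|\le3Kg$. The $1$-label-history of a node determines its label and degree, so $G_k(t)=0$. The word $\lf(t)$ contains $g$ disjoint copies of $(c_\mL\Box_\circ)^{2K}\Box_\circ$. In each copy, the prefixes $(c_\mL\Box_\circ)^i$ with $K\le i\le2K$ end in the same $K$ symbols. They are followed $K$ times by $c_\mL$ and once by $\Box_\circ$. By Lemma~\ref{lem-basic}(ii), $S_K(\lf(t))\ge g\log(K+1)$.
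\qed\end{proof}

The other error term is not specific to $\lf$. A \emph{shape-based linearization} $\Lambda$ assigns to every unlabeled tree of size $n$ a sequence of $\bigO(n)$ slots. Each slot carries a mark from a fixed finite set and holds at most one node. Each node is held by one or two slots. For a labeled tree $t$, the word $\Lambda(t)$ has one symbol for each slot of the shape of $t$. This symbol consists of the mark and, if the slot holds a node, its label. The slots and marks may depend on the shape in an arbitrary way. Up to renaming of symbols, this covers $\lf$, preorder, level order and the XML text. It does not cover the XBW transform, whose order depends on the labels.

\begin{theorem}\label{thm-lower}
Let $1\le k\le K$ and $\sigma\ge25k^2$, and let $\Lambda$ be a shape-based linearization.
\begin{enumerate}[(i)]
\item There are arbitrarily large trees $t\in\ut(\Sigma)$ with
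\[
S_K(\Lambda(t))\ge G_k(t)+\frac{|t|\,k\log\sigma}{200K}.
\]
\item If $k\ge4\lceil\log(10K)\rceil$, the same holds with $H_k$ in place of $G_k$.
\end{enumerate}
\end{theorem}

\begin{proof}
We label a fixed shape at random. A few random values are copied to leaves so sparsely that, in any order of the nodes, a copy is often far from all earlier copies.

\smallskip\noindent\emph{The shape.} A \emph{gadget} consists of a downward path $p_1,\dots,p_j$ and a tree with root $p_j$ and $m$ leaves, called the \emph{fan}.
\begin{itemize}
\item For (i), let $j=k$, and let the fan consist of $p_j$ and $m=10K$ children.
\item For (ii), let $d=\lceil\log(10K)\rceil$ and $j=k-2d$, and let the fan be the complete binary tree with $m=2^d$ leaves.
\end{itemize}
In both cases $k/2\le j\le K$ and $10K\le m\le20K$. The tree $t$ consists of a root with $g$ gadgets below it, so $|t|\le41Kg$. We let $g\to\infty$ and keep all other parameters fixed.

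\smallskip\noindent\emph{The labels.} Put $\tau=\lceil\sqrt\sigma\,\rceil$. The root has a label of its own, and no node is labeled $\Box$. The gadgets are labeled independently, as follows. Choose $x_1,\dots,x_j\in[\tau]$ uniformly and independently, and label $p_i$ with $(i,x_i)$. The inner nodes of the fan other than $p_j$ are labeled with their depth in the fan. Each leaf independently chooses an index from $\{0,\dots,j\}$, where each $i\ge1$ has probability $1/(2K)$. It gets the label $(i,x_i)'$ if it chooses $i\ge1$, and a blank label otherwise. At most $2k\tau+k+3\le4k\sqrt\sigma\le\sigma$ symbols are needed. Let $\eta$ be the entropy of the index chosen by a leaf.

\smallskip\noindent\emph{The tree entropy.} Let $A=G_k(t)$ in case (i) and $A=H_k(t)$ in case (ii). We claim that
\begin{equation}\label{eq-upper}
\E A\le g(j\log\tau+m\eta)+\bigO(\log g).
\end{equation}
In case (i), the $k$-label-history of a node determines its depth and hence its degree. For a leaf it also determines $x_1,\dots,x_j$. We apply Lemma~\ref{lem-basic}(i) with the distributions used to draw the labels. Each $p_i$ costs $\log\tau$, each leaf costs $\eta$ in expectation, and the root costs nothing.

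In case (ii), a leaf of a gadget has distance at most $j-1+2d<k$ from $p_1$ in $\fcns(t)$. So its $k$-history determines $x_1,\dots,x_j$. Moreover, the last two edges of a history determine whether the node is a dummy node and, if it is not, its depth in $t$. The only exceptions are the right children of the $g$ nodes $p_1$, exactly one of which is a dummy node. Giving this event probability $1/g$ costs $\bigO(\log g)$ in total. The remaining costs are as in case (i), and \eqref{eq-upper} follows.

\smallskip\noindent\emph{The string entropy.} The random word $W=\Lambda(t)$ has a fixed length in $\bigO(g)$, and its slots and marks are fixed. Consider a gadget with no node in the first $K$ slots. Let $v$ be one of its leaves, let $\pi$ be the first slot that holds $v$, and let $U$ be the set of nodes in the $K$ slots before $\pi$. Write $\ell(U)$ for the tuple of their labels. The index chosen by $v$ is independent of $(\ell(U),x_1,\dots,x_j)$. Therefore
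\[
\Sh(W_\pi\mid W_{\pi-K}^{\pi-1})=\Sh(\ell(v)\mid\ell(U))=\eta+\frac1{2K}\sum_{i=1}^j\Sh(x_i\mid\ell(U)).
\]
Suppose that $p_i\notin U$. Since $|U|\le K$, with probability at least $1/2$ no leaf of this gadget in $U$ chooses $i$. This event is determined by $\ell(U)$, and on it $x_i$ is uniform given $\ell(U)$. So $\Sh(x_i\mid\ell(U))\ge\frac12\log\tau$.

For each $i$, at most $2K$ leaves $v$ have $p_i\in U$, so at least $8K$ leaves of the gadget have $p_i\notin U$. The leaves of the gadget thus contribute at least $m\eta+2j\log\tau$ in total. Summing over the gadgets gives
\begin{equation}\label{eq-lower}
\sum_{\pi>K}\Sh(W_\pi\mid W_{\pi-K}^{\pi-1})\ge(g-K)(2j\log\tau+m\eta).
\end{equation}

It remains to pass to the empirical entropy. Let $\nu=(\nu_{za})$ be the vector of the numbers of occurrences in $W$ of the words $za$ of length $K+1$. Then $S_K(W)=\Phi(\nu)$, where
\[
\Phi(\nu)=\sum_{z,a}\nu_{za}\log\frac{\sum_b\nu_{zb}}{\nu_{za}}.
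\]
On non-negative vectors, $\Phi$ is continuous and positively homogeneous, and it is superadditive by the log-sum inequality. The vector $\E\nu$ is the sum of the distributions of the windows $W_{\pi-K}^\pi$. So $\Phi(\E\nu)$ is at least the left-hand side of \eqref{eq-lower}.

Each window shares a gadget with only $\bigO(1)$ other windows. Hence every entry of $\nu$ has variance $\bigO(g)$, and $(\nu-\E\nu)/g\to0$ in probability. The vectors $\nu/g$ lie in a bounded set of fixed dimension, on which $\Phi$ is uniformly continuous. It follows that $\E S_K(W)\ge\Phi(\E\nu)-o(g)$. With \eqref{eq-upper} and \eqref{eq-lower} we obtain
\[
\E\,[S_K(W)-A]\ge gj\log\tau-o(g)\ge\frac{|t|\,k\log\sigma}{164K}-o(|t|).
\]
For every large $g$, some labeling therefore satisfies the claimed inequality.
\qed\end{proof}

By Lemma~\ref{lem-logK} and Theorem~\ref{thm-lower}(i), the error term in Theorem~\ref{thm-entropies}(ii) is exact up to a constant factor whenever $1\le k\le K$ and $\sigma\ge25k^2$.

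\section{Open problems}

Theorem~\ref{thm-lower} needs an alphabet that grows with $k$, and for label-shape entropy it needs $k\in\Omega(\log K)$. We do not know whether another shape-based linearization has a smaller error term outside this range, for instance with respect to $H_1$.

Corollary~\ref{cor-compress} uses the string compressor as a black box. The tree encodings of~\cite{Gan20,HLS19} have the explicit redundancy $\bigO(n(k+\log\log n)/\log n)$ for a fixed alphabet. Does LZ78, applied to $\lf(t)$, achieve the same redundancy?

\begin{thebibliography}{99}

\bibitem{BPS61} Y.~Bar-Hillel, M.~Perles, and E.~Shamir. On formal properties of simple phrase structure grammars. \emph{Z. Phonetik Sprachwiss. Kommunikationsforsch.}, 14, 1961.

\bibitem{BBB24} Y.~Baumann, T.~Ben-Nun, M.~Besta, L.~Gianinazzi, T.~Hoefler, and P.~Luczynski. Low-depth spatial tree algorithms. arXiv:2404.12953, 2024.

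\bibitem{Chi99} Z.~Chi. Statistical properties of probabilistic context-free grammars. \emph{Computational Linguistics}, 25(1), 1999.

\bibitem{CT06} T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}. Wiley, 2nd edition, 2006.

\bibitem{FBC23} A.~Farzaneh, M.-A. Badiu, and J.~P. Coon. On random tree structures, their entropy, and compression. arXiv:2309.09779, 2023.

\bibitem{FMG92} M.~Feder, N.~Merhav, and M.~Gutman. Universal prediction of individual sequences. \emph{IEEE Trans. Inf. Theory}, 38(4), 1992.

\bibitem{FLMM09} P.~Ferragina, F.~Luccio, G.~Manzini, and S.~Muthukrishnan. Compressing and indexing labeled trees, with applications. \emph{J. ACM}, 57(1), 2009.

\bibitem{GHLN18} M.~Ganardi, D.~Hucke, M.~Lohrey, and E.~Noeth. Tree compression using string grammars. \emph{Algorithmica}, 80(3), 2018. arXiv:1504.05535.

\bibitem{Gan18} M.~Ga\'nczorz. Entropy bounds for grammar compression. arXiv:1804.08547, 2018.

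\bibitem{Gan20} M.~Ga\'nczorz. Using statistical encoding to achieve tree succinctness never seen before. In \emph{Proc. STACS 2020}. arXiv:1807.06359.

\bibitem{HLS19} D.~Hucke, M.~Lohrey, and L.~Seelbach Benkner. Entropy bounds for grammar-based tree compressors. In \emph{Proc. ISIT 2019}. arXiv:1901.03155.

\bibitem{HLS20} D.~Hucke, M.~Lohrey, and L.~Seelbach Benkner. A comparison of empirical tree entropies. In \emph{Proc. SPIRE 2020}. arXiv:2006.01695.

\bibitem{JSS12} J.~Jansson, K.~Sadakane, and W.-K. Sung. Ultra-succinct representation of ordered trees with applications. \emph{J. Comput. Syst. Sci.}, 78(2), 2012.

\bibitem{LZ86} A.~Lempel and J.~Ziv. Compression of two-dimensional data. \emph{IEEE Trans. Inf. Theory}, 32(1), 1986.

\bibitem{MNSW21} J.~I. Munro, P.~K. Nicholson, L.~Seelbach Benkner, and S.~Wild. Hypersuccinct trees -- new universal tree source codes for optimal compressed tree data structures and range minima. In \emph{Proc. ESA 2021}. arXiv:2104.13457.

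\bibitem{ON19} C.~Ochoa and G.~Navarro. RePair and all irreducible grammars are upper bounded by high-order empirical entropy. \emph{IEEE Trans. Inf. Theory}, 65(5), 2019.

\bibitem{ZL78} J.~Ziv and A.~Lempel. Compression of individual sequences via variable-rate coding. \emph{IEEE Trans. Inf. Theory}, 24(5), 1978.

\end{thebibliography}

\end{document}
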